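\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}

\title{Quantiles of the Missing Mass at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We replace the known upper bounds on the moment generating function of the missing mass by a two-sided estimate, and derive a formula for all quantiles. The error of the formula is at most an absolute constant times the largest probability of a symbol, for every distribution, sample size and confidence level. This order is optimal. We also prove an analogue, with constant $2$, for arbitrary sums of bounded independent variables.
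\end{abstract}

\section{Introduction}

\subsection{Missing Mass Problem}

Take $n$ independent draws from a distribution $p_1,\ldots,p_m>0$, and let $N_i$ count the occurrences of symbol $i$. The \emph{missing mass} is
\[
M=\sum_i p_i\,\I(N_i=0).
\]
We ask where the endpoints of the best confidence interval for $M$ lie.

Sub-gaussian tails were established in~\cite{MS,MO} and refined in~\cite{BK,CT}. Bounds that adapt to the distribution are due to Ben-Hamou, Boucheron and Ohannessian~\cite{BBO} and, more recently, Mourtada~\cite{Mou}. Our starting point is the main theorem of Skorski~\cite{Sk}, which sharpens~\cite{BBO}. With $q_i=(1-p_i)^n$ and $\phi(x)=(\e^x-1-x)/x^2$, it reads
\begin{equation}\label{eq:sk}
\E\,\e^{t(M-\E M)}\le\Big(1+\frac{t^2}{m}\sum_i\theta_i\,p_i^2q_i(1-q_i)\Big)^m,
\end{equation}
where $\theta_i=q_i\phi(tp_iq_i)+(1-q_i)\phi(tp_i(1-q_i))$.

An interval derived from \eqref{eq:sk} loses at three steps. The negatively dependent summands are replaced by independent ones, these are averaged by the AM-GM inequality, and Chernoff's inequality is applied. The first and last steps already change the leading constant in the width, and the first can change its order. Precise asymptotics for related occupancy counts are known in separate regimes, such as local limit theorems~\cite{HJ} and large deviations~\cite{DNW}.

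We remove all three losses with one non-asymptotic formula, valid from the median to the ends of the support. We know of no earlier estimate of the quantiles of $M$ whose error is of the order of one symbol's mass at all levels.

\subsection{Our Contribution}

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. We index the quantiles of a random variable $S$ by the normal score:
\[
Q_S(z)=\inf\{y:\Pr[S\le y]\ge\Phi(z)\}.
\]
For a smooth convex function $F$ with $F(0)=0$, put
\begin{equation}\label{eq:q}
q_F(z)=\inf_{t>0}\frac{F(t)+z^2/2}{t}\quad(z\ge0),\qquad
q_F(z)=\sup_{t<0}\frac{F(t)+z^2/2}{t}\quad(z\le0).
\end{equation}
When $F$ is the logarithm of the moment generating function (MGF), this is Chernoff's threshold for the error probability $\e^{-z^2/2}$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

\subsubsection{A Sign Error in~\cite{Sk}}

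Inequality \eqref{eq:sk} is stated in~\cite{Sk} for all real $t$, and it is correct for $t\ge0$. As $t\to-\infty$ its right side grows polynomially, while its left side grows exponentially unless $M$ is constant. The remedy is to replace $\phi(tp_iq_i)$ by $\phi(-tp_iq_i)$. Our comparisons refer to $t\ge0$.

\subsubsection{Technical Result: Quantiles of Heterogeneous Sums}

For independent summands, Chernoff's threshold for $\e^{-z^2/2}$ turns out to be the true threshold for the normal tail $\bar\Phi(|z|)$, up to twice the range of one summand.

\begin{theorem}[Quantiles of independent sums]\label{thm:ind}
Let $S=X_1+\dots+X_m$, where the $X_i$ are independent and each takes values in an interval of length $b$. Let $\Lambda(t)=\log\E\,\e^{tS}$. Then
\[
|Q_S(z)-q_\Lambda(z)|\le 2b\qquad\text{for all real }z.
\]
\end{theorem}

\begin{remark}[Earlier work]
For the binomial law a sharper statement is due to Zubkov and Serov~\cite{ZS}, and we borrow their idea of differentiating in the parameter of the family. Other special families are treated in~\cite{Har}. For general bounded summands, the factor missing from Chernoff's bound was recovered in~\cite{Tal,FGL} in a restricted range of deviations.
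\end{remark}

The summands of $M$ are dependent, so we also need a version that assumes no independence. Write $\Pr_t$ and $\E_t$ for the law tilted by $\e^{tS}$.

\begin{proposition}[From tilted laws to quantiles]\label{prop:transfer}
Let $S$ be bounded, and let $F$ be smooth with $F(0)=0$ and $F''>0$. Suppose that for some $B>0$ and all real $t$:
\begin{enumerate}
\item[(i)] $|F'''(t)|\le BF''(t)$;
\item[(ii)] $|\E_tS-F'(t)|\le B$;
\item[(iii)] $\sup_y\big|\Pr_t\big[S\le F'(t)+y\sqrt{F''(t)}\big]-\Phi(y)\big|\le B/\sqrt{F''(t)}$.
\end{enumerate}
Then $|Q_S(z)-q_F(z)|\le CB$ for all real $z$.
\end{proposition}

\subsubsection{Application: Quantiles of the Missing Mass}

Our main result is expressed through the function
\begin{equation}\label{eq:Psi}
\Psi(t)=\min_{\tau>0}\Big\{\sum_i\log\big(\e^{tp_i}+\e^{\tau p_i}-1\big)-n\log\frac{\e\tau}{n}\Big\}.
\end{equation}
The minimization is convex in $\log\tau$. This is the classical saddlepoint exponent for a conditional distribution~\cite{Sko}. What we add is an error bound that is uniform in all parameters.

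\begin{theorem}[MGF and quantiles of the missing mass]\label{thm:main}
Let $n\ge1$, let $p$ be any distribution, and put $b=\max_ip_i$.
\begin{enumerate}
\item[(a)] For all real $t$ we have $|\log\E\,\e^{tM}-\Psi(t)|\le Cb|t|$. For $t\ge0$,
\[
\Psi(t)-5bt\le\log\E\,\e^{tM}\le\Psi(t).
\]
\item[(b)] For all real $z$ we have $|Q_M(z)-q_\Psi(z)|\le Cb$. Equivalently,
\[
\Pr[M>q_\Psi(z)+Cb]\le\bar\Phi(z)\le\Pr[M\ge q_\Psi(z)-Cb].
\]
\end{enumerate}
\end{theorem}

Thus $M$ can be coupled with a standard normal $Z$ so that $|M-q_\Psi(Z)|\le Cb$ almost surely. For $z>0$ the interval $[q_\Psi(-z)-Cb,\ q_\Psi(z)+Cb]$ fails on each side with probability at most $\bar\Phi(z)$, and its endpoints are within $2Cb$ of the exact quantiles.

\begin{remark}[Optimality]
For the uniform distribution with $m,n\ge2$, the function $Q_M$ has a jump of size $1/m=b$. No continuous formula can therefore have uniform error below $b/2$.
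\end{remark}

\begin{remark}[Comparison with~\cite{Sk,BBO}]
Part (a) is two-sided, so no valid bound on the log-MGF improves on $\Psi$ by more than $Cb|t|$. Fixing $\tau=n$ in \eqref{eq:Psi} gives the log-MGF of the Poissonized independent sum. The minimization restores the negative correlations, which appear as the last term of
\begin{equation}\label{eq:var}
\Psi''(0)=\sum_ip_i^2\e^{-np_i}(1-\e^{-np_i})-n\Big(\sum_ip_i^2\e^{-np_i}\Big)^2.
\end{equation}
\end{remark}

The same formula remains accurate when some symbols are heavy, as under a power law.

\begin{corollary}[Distribution-free error]\label{cor:heavy}
For all $p$, $n$ and $z$,
\[
|Q_M(z)-q_\Psi(z)|\le C\,\frac{\log(2n)+z^2}{n}.
\]
There is an absolute $c_0>0$ such that the term $z^2$ can be dropped whenever the optimum in \eqref{eq:q}, for $F=\Psi$, is attained at some $|t|\le c_0n$.
\end{corollary}

\subsubsection{Application: Bernstein's Inequality with a Normal Tail}

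For $z\ge0$, any upper bound on $\Lambda$ can be inserted into Theorem~\ref{thm:ind}, including the AM-GM bound of~\cite{Sk}. At the price of a shift by $2b$, the resulting tail bound $\e^{-z^2/2}$ becomes $\bar\Phi(z)$. Here is one example.

\begin{corollary}[Bernstein's inequality]\label{cor:bern}
In the setting of Theorem~\ref{thm:ind}, for $z\ge0$,
\[
\Pr\big[S-\E S>z\sqrt{\Var[S]}+bz^2/6+2b\big]\le\bar\Phi(z).
\]
\end{corollary}

\subsubsection{Application: Birthday Paradox}

\begin{corollary}[Uniform distribution]\label{cor:birthday}
Let $p_i=1/m$. For all $n,m,z$, the quantile $Q_{mM}(z)$ of the number of unseen symbols is within $C$ of $mq_\Psi(z)$. Moreover,
\[
|Q_M(z)-\E M|\le |z|\,n\,m^{-3/2}+C(1+z^2)/m.
\]
\end{corollary}

For $m=\Theta(n^2)$ and a fixed level the width is $O(n^{-2})$, whereas~\cite{Sk} obtains $O(n^{-3/2})$. The smaller order agrees with the variance bound in Example~2 of~\cite{BBO}.

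\subsubsection{Numerical Evaluation}

Take the uniform distribution with $m=n\to\infty$. Then \eqref{eq:var} equals $(\e^{-1}-2\e^{-2})/n$, while the variance proxy in \eqref{eq:sk} is asymptotic to $(\e^{-1}-\e^{-2})/n$. The table lists the limit of $\sqrt n$ times the distance from $\E M$ to the upper confidence bound.

\begin{center}
\begin{tabular}{lccc}
\toprule
error probability & Chernoff with \eqref{eq:sk} & Chernoff with exact MGF & Theorem~\ref{thm:main}\\
\midrule
$0.05$ & $1.18$ & $0.76$ & $0.51$\\
$0.001$ & $1.79$ & $1.16$ & $0.96$\\
\bottomrule
\end{tabular}
\end{center}

The last column is also the limit for the exact quantile. We have not computed a numerical value for $C$ in Theorem~\ref{thm:main}; it does not affect these limits.

\section{Preliminaries}

Let $F$ be smooth with $F(0)=0$, $F''>0$ and $F'$ bounded. Define
\begin{equation}\label{eq:r}
r_F(t)=\operatorname{sgn}(t)\sqrt{2(tF'(t)-F(t))},\qquad\text{so that}\qquad r_F(t)^2=2\int_0^tsF''(s)\,ds.
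\end{equation}
Differentiating in \eqref{eq:q} shows that $q_F(r_F(t))=F'(t)$. Beyond the range of $r_F$, the function $q_F$ equals $F'(\pm\infty)$. It is continuous and nondecreasing, with slope $r_F(t)/t\le\sup\sqrt{F''}$ at the point $r_F(t)$. By continuity, $|Q_S-q_F|\le a$ holds everywhere if and only if
\begin{equation}\label{eq:equiv}
\Pr[S>q_F(z)+a]\le\bar\Phi(z)\le\Pr[S\ge q_F(z)-a]\qquad\text{for all }z.
\end{equation}

We write
\[
\Theta(y)=\e^{y^2/2}\bar\Phi(y)=\int_0^\infty\e^{-yw}\Phi'(w)\,dw.
\]
On $[0,\infty)$ this function is convex and decreasing, and $y\Theta(y)$ is increasing.

We use three classical results.
\begin{itemize}
\item \emph{Esseen's inequality}~\cite[XVI.3]{Fel}. If $D$ has characteristic function $f$, then for $\sigma,T>0$,
\[
\sup_y|\Pr[D\le\sigma y]-\Phi(y)|\le C\int_{-T}^T\frac{|f(\xi)-\e^{-\sigma^2\xi^2/2}|}{|\xi|}\,d\xi+\frac{C}{\sigma T}.
\]
\item \emph{Efron's theorem}~\cite{Efr}. If $N_i$ are independent with log-concave mass functions on the integers, and $f$ is bounded and coordinatewise nonincreasing, then $\E[f(N_1,\ldots,N_m)\mid\sum_iN_i=k]$ is nonincreasing in $k$.
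\item \emph{Rosenthal's inequality}~\cite{Ros}. For independent centered $X_i$,
\[
\E\Big|\sum_iX_i\Big|^3\le C\Big(\sum_i\E X_i^2\Big)^{3/2}+C\sum_i\E|X_i|^3.
\]
\end{itemize}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:ind}}

We may assume that $S$ is not constant. Under $\Pr_t$ the summands are still independent with range at most $b$, so $|\Lambda'''|\le b\Lambda''$. Fix $t_0$, and put $y=\Lambda'(t_0)$ and $x=y+2b$. We show that
\begin{equation}\label{eq:indgoal}
\Pr[S>x]\le\bar\Phi(r_\Lambda(t_0)).
\end{equation}
Assume $\Pr[S>x]>0$, as otherwise there is nothing to prove. Let
\[
I(t)=\Lambda(t)-\Lambda(t_0)-(t-t_0)y,\qquad \varrho(t)=\operatorname{sgn}(t-t_0)\sqrt{2I(t)}.
\]
We compare $G(t)=\Pr_t[S>x]$ with $\Gamma(t)=\Phi(\varrho(t))$. Both tend to $0$ at $-\infty$ and to $1$ at $+\infty$.

\begin{claim}
The ratio $G'/\Gamma'$ is nondecreasing.
\end{claim}
\begin{proof}[Proof of Claim]
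Let $X_i'$ be an independent copy of $X_i$, and let $\Lambda_i$ be its log-MGF. Symmetrizing each term of $G'(t)=\sum_i\Cov_t[X_i,\I(S>x)]$ gives
\[
\e^{\Lambda(t)-ty}G'(t)=\sum_i\E\Big[(X_i-X_i')\,\I(S-X_i+X_i'\le x<S)\,\e^{t(S+X_i'-y)-\Lambda_i(t)}\Big].
\]
The integrands are nonnegative. On the indicated event, the exponent has derivative $(S-y)+(X_i'-\Lambda_i'(t))\ge2b-b$. Hence $\e^{\Lambda(t)-ty-bt}G'(t)$ is nondecreasing.

Next, $\e^{\Lambda(t)-ty}\Gamma'(t)$ is a constant multiple of the positive continuous function $\varrho'(t)$. For $t\ne t_0$,
\[
(\log\varrho')'=\frac{2II''-(I')^2}{2II'}=\frac{1}{I(t)I'(t)}\int_{t_0}^tI(s)I'''(s)\,ds\le b,
\]
because $0\le I(s)\le I(t)$ and $|I'''|\le bI''$. Hence $\e^{\Lambda(t)-ty-bt}\Gamma'(t)$ is nonincreasing.
\end{proof}

So the derivative of $G-\Gamma$ can change sign only from negative to positive. As $G-\Gamma$ vanishes at $\pm\infty$, we get $G\le\Gamma$. At $t=0$ this is \eqref{eq:indgoal}.

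This proves the first inequality in \eqref{eq:equiv}, with $a=2b$, for $z$ in the range of $r_\Lambda$. Above that range $q_\Lambda(z)$ is the essential supremum of $S$, and the inequality is trivial. Below that range, let $t_0\to-\infty$. The second inequality is the first one applied to $-S$.\qed

\subsection{Proof of Proposition~\ref{prop:transfer}}

By scaling take $B=1$. By symmetry it suffices to prove \eqref{eq:equiv} for $z\ge0$. Fix $t\ge0$ and write
\[
x=F'(t),\quad \sigma^2=F''(t),\quad r=r_F(t),\quad y=t\sigma,\quad D=S-x.
\]
Put $T(a)=\E_t[\e^{-tD}\I(D>a)]$ and $\Lambda(t)=\log\E\,\e^{tS}$. Then $\Pr[S>x+a]=\e^{\Lambda(t)-tx}T(a)$. By (ii), $|\Lambda(t)-F(t)|\le t$. By (i) and \eqref{eq:r}, $\e^{-t/2}y\le r\le\e^{t/2}y$, so $\Theta(r)/\Theta(y)\in[\e^{-t/2},\e^{t/2}]$. Therefore
\begin{equation}\label{eq:tilt}
\e^{-3t/2}\,\frac{T(a)}{\Theta(y)}\le\frac{\Pr[S>x+a]}{\bar\Phi(r)}\le\e^{3t/2}\,\frac{T(a)}{\Theta(y)}.
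\end{equation}

\begin{claim}
There is an absolute $a>0$ with $T(a)\le\e^{-3t/2}\Theta(y)$ and $T(-a)\ge\e^{-at}\Theta(y)$.
\end{claim}
\begin{proof}[Proof of Claim]
Both inequalities persist when $a$ increases, so we may treat cases separately. Put $a_1=\max\{9,2/|\Theta'(2)|\}$. We use two observations. First, (i) and (ii) give $\log\E_t\e^{\pm D}\le1+\e\sigma^2/2$, so $\E_t|D|\le C$ when $\sigma\le a_1$. Second, by (iii), replacing $D$ by a centered normal variable of variance $\sigma^2$ changes the mean of any unimodal $[0,1]$-valued function by at most $2/\sigma$.

Applied to $\e^{-t(w-a)}\I(w>a)$ with $a\ge0$, the second observation gives
\[
T(a)\le\e^{-ta}\big(\Theta(y+a/\sigma)+2/\sigma\big).
\]
The upper bound follows in three cases.
\begin{itemize}
\item If $y\ge1$, then $2/\sigma=2t/y\le2t\,\Theta(y)/\Theta(1)$, so $T(a)\le\e^{-ta+Ct}\Theta(y)$.
\item If $y<1$ and $\sigma\ge a_1$, convexity gives $\Theta(y+a_1/\sigma)\le\Theta(y)-2/\sigma$, so $T(a_1)\le\e^{-ta_1}\Theta(y)$.
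\item If $y<1$ and $\sigma<a_1$, then $T(a)\le\e^{-ta}C/a\le\e^{-ta}\Theta(1)$ for large $a$.
\end{itemize}

For the lower bound, first let $\sigma<a_1$. For large $a$ we have $\Pr_t[|D|<a]\ge1/2$, so $T(-a)\ge\e^{-at}/2\ge\e^{-at}\Theta(y)$. If $\sigma\ge a_1$, the test function $\I(w>-a_1)\min\{1,\e^{-tw}\}$ gives
\[
T(-a_1)\ge\Theta(y)+\Phi'(1)a_1/\sigma-2/\sigma\ge\Theta(y).\qedhere
\]
\end{proof}

Together with \eqref{eq:tilt}, the claim gives the first inequality in \eqref{eq:equiv} for $z=r_F(t)$. For $z$ above the range of $r_F$ it holds because $S\le F'(\infty)+1$ by (ii).

With $a'=a+3/2$ we have also obtained
\[
\Pr[S>F'(t)-a]\ge\e^{-a't}\,\bar\Phi(r_F(t))\qquad(t\ge0).
\]
If $q_F(z)\le F'(0)+a'$, take $t=0$. The right side is then $1/2\ge\bar\Phi(z)$. Otherwise choose $t>0$ with $F'(t)=q_F(z)-a'$. By \eqref{eq:q},
\[
z^2/2\ge tq_F(z)-F(t)=r_F(t)^2/2+a't.
\]
Since $\Theta$ decreases, $\bar\Phi(z)\le\e^{-a't}\bar\Phi(r_F(t))$. In both cases $\Pr[S\ge q_F(z)-a-a']\ge\bar\Phi(z)$.\qed

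\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

For later use we prove the theorem for the missing mass of any set $A$ of symbols. Put $a_i=p_i\I(i\in A)$ and $M_A=\sum_ia_i\I(N_i=0)$. Let $\Psi_A$ be \eqref{eq:Psi} with $\e^{tp_i}$ replaced by $w_i=\e^{ta_i}$, and let $b\ge\max_ia_i$. The case $A=\emptyset$ is trivial. Splitting symbols outside $A$ changes neither $M_A$ nor $\Psi_A$, so we assume that all $p_i\le b$. In this subsection we drop the subscript $A$.

We verify (i)--(iii) of Proposition~\ref{prop:transfer} for $S=M$, $F=\Psi$ and $B=Cb$. This gives (b), and integrating (ii) gives the first statement in (a). The explicit bounds in (a) follow from Claim~\ref{cl:pos}.

\paragraph{An independent model.}
Fix $t$, let $\tau$ be the minimizer in \eqref{eq:Psi}, and put $\lambda_i=\tau p_i$. Up to and including Claim~\ref{cl:neg}, the symbols $\Pr,\E,\Var,\Cov$ without a subscript refer to \emph{independent} counts with
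\[
\mu_i:=\Pr[N_i=0]=\frac{w_i}{w_i+\e^{\lambda_i}-1},\qquad
\Pr[N_i=k]=\frac{\lambda_i^k/k!}{w_i+\e^{\lambda_i}-1}\quad(k\ge1).
\]
Let $N=\sum_iN_i$. These laws form an exponential family with statistics $(M,N)$ and parameters $(t,\log\tau)$. The minimizer is the unique $\tau$ with $\E N=n$. Conditioning on $N=n$ gives the tilted multinomial law $\Pr_t$.

Let $v=\Var[N]$, $\gamma=-\Cov[M,N]/v$ and $\bar N_i=N_i-\E N_i$. Define
\[
Y_i=a_i(\I(N_i=0)-\mu_i)+\gamma\bar N_i.
\]
The sum $Y=\sum_iY_i$ is uncorrelated with $N$. Implicit differentiation gives $(\log\tau)'=\gamma$ and
\begin{equation}\label{eq:deriv}
\Psi'(t)=\E M,\qquad \sigma^2:=\Psi''(t)=\sum_i\E Y_i^2,\qquad \Psi'''(t)=\sum_i\E Y_i^3.
\end{equation}
The derivative of $\gamma$ does not enter the last formula, because $\gamma$ minimizes $\Var[M+\gamma N]$. Finally, put
\[
J=1+\tau b,\qquad d_i=(1-\mu_i)(\mu_i+\lambda_i),\qquad d=\sum_id_i,\qquad L=\sqrt d/J.
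\]
The ratio $L$ compares the fine-scale fluctuations of $N$ with the jump caused by emptying one symbol.

Given $N_i>0$, the count is distributed as $1+\mathrm{Poiss}(\lambda_iV_i)$, where $V_i$ has density proportional to $\e^{\lambda_is}$ on $[0,1]$. Its conditional mean is
\[
\ell_i=\lambda_i/(1-\e^{-\lambda_i})\in[\max\{1,\lambda_i\},\,1+\lambda_i].
\]
Its conditional variance is $s_i^2=\lambda_i-(\ell_i-1)(\ell_i-\lambda_i)\le\lambda_i$, and $s_i^2\ge\lambda_i\E V_i\ge\lambda_i/2$. Its third absolute central moment is at most $C(\lambda_i+\lambda_i^{3/2})$. For $\lambda_i\le1$ this follows from the representation, and for $\lambda_i>1$ from the fact that the density with respect to $\mathrm{Poiss}(\lambda_i)$ is at most $2$.

\begin{claim}\label{cl:mom}
We have $0\le\gamma\le\min\{b,1/\tau\}\le2b/J$, $v\ge d/2$ and $\sigma\le3bL$. If $X$ is the centered version of $\alpha\I(N_i=0)+\beta N_i$, then
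\begin{equation}\label{eq:third}
\E|X|^3\le C(|\alpha|+J|\beta|)\,\E X^2.
\end{equation}
In particular $\E|Y_i|^3\le Cb\,\E Y_i^2$, so (i) holds.
\end{claim}
\begin{proof}[Proof of Claim]
We split $X$ into two centered uncorrelated parts:
\begin{equation}\label{eq:split}
X=(\alpha-\beta\ell_i)(\I(N_i=0)-\mu_i)+\beta(N_i-\ell_i)\I(N_i>0).
\end{equation}
Since $\lambda_i\le\ell_i\le J$, each part satisfies \eqref{eq:third}, and hence so does $X$. By \eqref{eq:split},
\[
\Var[N_i]=\mu_i(1-\mu_i)\ell_i^2+(1-\mu_i)s_i^2\ge d_i/2.
\]
Also $\gamma v=\sum_ia_i\mu_i(1-\mu_i)\ell_i$. Thus $0\le\gamma\le\max_ia_i/\ell_i\le\min\{b,1/\tau\}$.

Next, $\sigma^2\le\Var[M]\le b^2d$ and $\sigma^2\le\Var[M+N/\tau]\le2d/\tau^2$. In the last bound, a symbol in $A$ contributes at most $d_i/\tau^2$ by \eqref{eq:split}, and a symbol outside $A$ contributes $\lambda_i/\tau^2\le2d_i/\tau^2$. Hence $\sigma\le\sqrt{2d}\cdot2b/J\le3bL$.
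\end{proof}

For later use, note that $0\le\tau'=\gamma\tau\le1$, that $\tau=n$ at $t=0$, and that $\Var[M]\le1/4$. Thus
\begin{equation}\label{eq:later}
\tau\ge n-|t|,\qquad 0\le\Psi''\le1/4.
\end{equation}

\paragraph{Normal approximation of the tilted law.}
We derive a differential equation for the characteristic function, as in Tikhomirov~\cite{Tik}. Its secondary peaks are controlled by a subadditivity argument in the spirit of Hal\'asz~\cite{Hal}.

\begin{claim}\label{cl:fourier}
There is an absolute $L_0\ge1$ such that (ii) and (iii) hold whenever $L\ge L_0$.
\end{claim}
\begin{proof}[Proof of Claim]
Let $X_i=\xi Y_i+\eta\bar N_i$ and $\varphi_i=\E\,\e^{\im X_i}$, and put
\[
\varphi=\prod_i\varphi_i,\qquad \psi=\sum_i(1-|\varphi_i|^2),\qquad \Sigma=\sum_i\E X_i^2=\sigma^2\xi^2+v\eta^2.
\]
On $\{N=n\}$ we have $Y=M-\Psi'(t)$. So the characteristic function of $M-\Psi'(t)$ under $\Pr_t$ is
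\[
f(\xi)=H(\xi)/H(0),\qquad H(\xi)=\int_{-\pi}^{\pi}\varphi(\xi,\eta)\,d\eta.
\]
Let $\varepsilon$ be a small absolute constant, and let $|\xi|\le\varepsilon/(8b)$ throughout.

\emph{The range $|\eta|\le\varepsilon/J$.} By \eqref{eq:third}, $\E|X_i|^3\le\beta\,\E X_i^2$ with $\beta=C(b|\xi|+J|\eta|)$. In particular $\E X_i^2\le\beta^2$, and similarly $\E Y_i^2\le Cb^2$. For small $\varepsilon$, Taylor's formula gives
\begin{equation}\label{eq:central}
\varphi=\e^{-\Sigma/2+O(\beta\Sigma)},\qquad|\varphi|\le\e^{-\Sigma/4},\qquad\psi\ge\Sigma/2,
\end{equation}
as well as
\[
\partial_\xi\varphi_i/\varphi_i=-\E[Y_iX_i]+O\big(\E[|Y_i|X_i^2]+b\,\E X_i^2\big).
\]
The main terms add up to $-\sigma^2\xi$. Since $|Y_i|\le b+\gamma|\bar N_i|$, Claim~\ref{cl:mom} gives $\E[|Y_i|\bar N_i^2]\le Cb\,\E\bar N_i^2$. Using $X_i^2\le2\xi^2Y_i^2+2\eta^2\bar N_i^2$, we see that the errors add up to $O(b\Sigma)$. Hence
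\begin{equation}\label{eq:inner}
\int_{|\eta|\le\varepsilon/J}|\partial_\xi\varphi+\sigma^2\xi\varphi|\,d\eta\le Cb\,v^{-1/2}\e^{-\sigma^2\xi^2/8}.
\end{equation}
Since $J/\sqrt v\le\sqrt2/L$, \eqref{eq:central} also gives
\begin{equation}\label{eq:mass}
\int_{|\eta|\le\varepsilon/J}\varphi(0,\eta)\,d\eta=v^{-1/2}\big(\sqrt{2\pi}+O(1/L)\big).
\end{equation}

\emph{The range $\varepsilon/J\le|\eta|\le\pi$.} We first show that
\begin{equation}\label{eq:decay}
1-|\varphi_i|^2\ge c\,d_i\min\{\eta^2,1/J\}.
\end{equation}
Suppose $\lambda_i\le1$. Then $a_i,\gamma\in[0,2b/J]$. When $N_i$ moves from $0$ to $1$ or from $1$ to $2$, the increment of $X_i$ is therefore within $|\eta|/4$ of $\eta$. We have $1-|\varphi_i|^2=\E[1-\cos(X_i-X_i')]$ for an independent copy $X_i'$. These two pairs of values contribute at least
\[
c\eta^2(1-\mu_i)\big(\mu_i+(1-\mu_i)\lambda_i\big)\ge c\eta^2d_i/2.
\]
Suppose $\lambda_i>1$. Since $\Pr[V_i\ge1/2]\ge1/2$,
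\[
1-|\varphi_i|\ge(1-\mu_i)\big(1-\E\,\e^{-\lambda_iV_i(1-\cos(\eta+\gamma\xi))}\big)\ge c(1-\mu_i)\min\{\lambda_i\eta^2,1\}.
\]
As $\lambda_i\le J$ and $d_i\le2(1-\mu_i)\lambda_i$, this proves \eqref{eq:decay}.

Cut each half of the range into intervals $k\varepsilon/J\le|\eta|\le(k+1)\varepsilon/J$, truncated at $\pi$, where $1\le k\le\pi J/\varepsilon$. On the $k$-th interval, \eqref{eq:decay} gives $\psi\ge cL^2k$. Next, $\sqrt\psi$ is an even subadditive function of $(\xi,\eta)$, by Minkowski's inequality and the identity $2\psi=\sum_i\E|1-\e^{\im(X_i-X_i')}|^2$. If $\eta_0$ minimizes $\psi(\xi,\cdot)$ on the interval, it follows from \eqref{eq:central} that
\[
4\psi(\xi,\eta)\ge\psi(0,\eta-\eta_0)\ge v(\eta-\eta_0)^2/2.
\]
Averaging the two lower bounds on $\psi$ and summing over $k$, we get
\begin{equation}\label{eq:outer}
\int_{\varepsilon/J\le|\eta|\le\pi}\e^{-\psi/4}\,d\eta\le Cv^{-1/2}\e^{-cL^2}.
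\end{equation}
Now $|\varphi|\le\e^{-\psi/2}$. Also $|\partial_\xi\varphi_i|^2\le\E Y_i^2\cdot(1-|\varphi_i|^2)$, because $Y_i$ is centered. By the Cauchy--Schwarz inequality,
\[
|\partial_\xi\varphi|\le\sigma\sqrt\psi\,\e^{(1-\psi)/2}\le C\sigma\e^{-\psi/4}.
\]
Since $\sigma\le3bL$ and $\sigma|\xi|\le L$, the integral of $|\partial_\xi\varphi+\sigma^2\xi\varphi|$ over this range is at most
\[
CbL^2v^{-1/2}\e^{-cL^2}\le C'b\,v^{-1/2}\e^{-c\sigma^2\xi^2/2}.
\]

\emph{Conclusion.} For large $L_0$, \eqref{eq:mass} and \eqref{eq:outer} give $H(0)\ge v^{-1/2}$. Combining the last display with \eqref{eq:inner}, we obtain, for some $c\le1/2$,
\[
|f'(\xi)+\sigma^2\xi f(\xi)|\le Cb\,\e^{-c\sigma^2\xi^2}.
\]
At $\xi=0$ this is (ii). Integrating the derivative of $\e^{\sigma^2\xi^2/2}f(\xi)$ gives
\[
|f(\xi)-\e^{-\sigma^2\xi^2/2}|\le Cb|\xi|\,\e^{-c\sigma^2\xi^2}.
\]
Esseen's inequality with $T=\varepsilon/(8b)$ now gives (iii).
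\end{proof}

If $L<L_0$, then $\sigma\le3L_0b$, and (iii) is trivial once $B\ge3L_0b$. Only (ii) remains.

\paragraph{The tilted mean for $t\le0$.}

\begin{claim}\label{cl:neg}
If $t\le0$ and $L<L_0$, then (ii) holds.
\end{claim}
\begin{proof}[Proof of Claim]
Here $w_i\le1$, so each $N_i$ is log-concave and $\mu_i\le\e^{-\lambda_i}$. By \eqref{eq:split}, $\Var[N_i]\le Cd_i$ and $\E|\bar N_i|^3\le C(d_i+d_i^{3/2})$. Thus
\[
\Var[M]=\sigma^2+\gamma^2v\le Cb^2L^2\le C'b^2.
\]
Rosenthal's inequality gives $\E|N-n|^3\le C(v+v^{3/2})$.

If $v\ge1/2$, H\"older's inequality yields $\E|N-n|\ge c\sqrt v$. The positive and negative parts of $N-n$ have equal means, so by the Cauchy--Schwarz inequality both $\Pr[N\ge n]$ and $\Pr[N\le n]$ are at least $c$. If $v<1/2$, the same holds because $\Pr[N=n]\ge1/2$. By Efron's theorem,
\[
\E[M\mid N\ge n]\le\E_tM\le\E[M\mid N\le n].
\]
Both ends are within $C\sqrt{\Var[M]}$ of $\E M=\Psi'(t)$.
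\end{proof}

\paragraph{The tilted mean for $t\ge0$.}
Log-concavity can fail here. We instead express the MGF as the $n$-th moment of an independent sum, and locate the ratios of consecutive moments. The next claim resembles Darroch's comparison of mean and mode~\cite{Dar}. Its induction on a well-chosen coordinate follows the pattern of Feder and Mihail~\cite{FM}.

Consider any $U=y+\sum_ip_i\epsilon_i$, where $y>0$, $0<p_i\le b$, and the $\epsilon_i$ are independent Bernoulli variables. Let $\pi_i(s)$ be the probability of $\epsilon_i=1$ after tilting by $\e^{sU}$, and put
\[
g_U(s)=y+\sum_ip_i\pi_i(s),\qquad \rho_k(U)=\frac{\E U^k}{\E U^{k-1}},\qquad U_i=U-p_i\epsilon_i.
\]
Since $g_U$ is nondecreasing, the equation $u=g_U(n/u)$ has a unique positive solution $u=u(U)$. Define $u_i$ by
\[
\E(U_i+p_i)^n/\E U_i^n=\e^{np_i/u_i}.
\]

\begin{claim}\label{cl:ratio}
We have $u-b\le\rho_{n+1}(U)\le u+2b$, and $|u_i-u|\le3b$ for all $i$.
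\end{claim}
\begin{proof}[Proof of Claim]
We begin with four facts.

First, $\rho_k\le\rho_{k+1}$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:shift}
\frac{d}{ds}\rho_n(U+s)=n-(n-1)\frac{\rho_n(U+s)}{\rho_{n-1}(U+s)}\le1.
\end{equation}

Second, $\rho_{n+1}\le\rho_n+b$. Indeed, under the law weighted by $U^{n-1}$, marked by $\circ$, \eqref{eq:shift} gives
\[
\rho_n(\rho_{n+1}-\rho_n)=\Var^\circ[U]=\sum_ip_i\Var^\circ[\epsilon_i]\big(\rho_n(U_i+p_i)-\rho_n(U_i)\big)\le\sum_ip_i^2\,\E^\circ\epsilon_i\le b\rho_n.
\]

Third, the derivative of $\log\E(U_i+s)^n$ is $n/\rho_n(U_i+s)$. So $u_i=\rho_n(U_i+y_i)$ for some $y_i\in[0,p_i]$.

Fourth, $g_{U_i}\le g_U\le g_{U_i}+p_i$ and $g_{U_i+s}=g_{U_i}+s$. So both $u$ and $u(U_i+y_i)$ lie in the interval $[u(U_i),u(U_i+p_i)]$, whose length is at most $p_i$.

We prove the first assertion by induction on the number of Bernoulli variables. It is trivial for constant $U$. The ratio $\rho_{n+1}(U)$ is the mean of $U$ under the law weighted by $U^n$. This weighting multiplies the odds of $\epsilon_i=1$ by $\e^{np_i/u_i}$. Thus
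\begin{equation}\label{eq:self}
\rho_{n+1}(U)=y+\sum_ip_i\pi_i(n/u_i),\qquad u=y+\sum_ip_i\pi_i(n/u).
\end{equation}
Moreover, for each $i$, conditioning on $\epsilon_i$ shows that $\rho_{n+1}(U)$ is a convex combination of $\rho_{n+1}(U_i)$ and $\rho_{n+1}(U_i+p_i)$.

If $\rho_{n+1}(U)>u$, then by \eqref{eq:self} some $i$ has $u_i<u$. For this $i$, the facts above and the induction hypothesis give
\[
\rho_{n+1}(U_i+p_i)\le u_i+2b\le u+2b,\qquad \rho_{n+1}(U_i)\le u(U_i)+2b\le u+2b.
\]
If $\rho_{n+1}(U)<u$, then some $i$ has $u_i>u$, and likewise
\[
\rho_{n+1}(U_i)\ge u_i-b\ge u-b,\qquad \rho_{n+1}(U_i+p_i)\ge u(U_i+p_i)-b\ge u-b.
\]
This completes the induction. Applying the result to $U_i+y_i$ gives $|u_i-u(U_i+y_i)|\le2b$. The fourth fact then gives $|u_i-u|\le3b$.
\end{proof}

\begin{claim}\label{cl:pos}
In the original multinomial model, for $t\ge0$, we have $\log\E\,\e^{tM}\le\Psi(t)$ and $|\E_tM-\Psi'(t)|\le5b$.
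\end{claim}
\begin{proof}[Proof of Claim]
We may assume $p(A^c)>0$: otherwise add a symbol outside $A$, renormalize, and let its mass tend to zero. Take $U=p(A^c)+\sum_{i\in A}p_i\epsilon_i$ with $\Pr[\epsilon_i=1]=1/w_i$. A set $K$ of symbols is unseen with probability $(1-p(K))^n$. Expanding $\e^{tM}=\prod_{i\in A}(1+(w_i-1)\I(N_i=0))$ therefore gives
\[
\E\,\e^{tM}=\E U^n\prod_jw_j,\qquad \E[\e^{tM}\I(N_i=0)]=\E U_i^n\prod_jw_j\quad(i\in A).
\]
The inequality $U^n\le(n/\e\tau)^n\e^{\tau U}$ proves the first assertion.

Here $\pi_i(s)=\e^{sp_i}/(w_i-1+\e^{sp_i})$. The equation for the minimizer is $\tau g_U(\tau)=n$, so $\tau=n/u$. Put $h_i(s)=p_i/(w_i-1+\e^{np_i/s})$, which increases from $h_i(0)=0$, and let $h=\sum_{i\in A}h_i$. The last display, \eqref{eq:self} and \eqref{eq:deriv} yield
\begin{equation}\label{eq:means}
\E_tM=1-\rho_{n+1}(U)+\sum_{i\in A}h_i(u_i),\qquad \Psi'(t)=1-u+h(u).
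\end{equation}
For $0\le s<s'$ we have
\[
h_i(s')-h_i(s)\le p_i\pi_i(n/s')\big(\e^{-np_i/s'}-\e^{-np_i/s}\big)\le p_i\pi_i(n/s')\,(1-s/s').
\]
The first step uses $w_i\ge1$. The second uses $x^\theta-x\le1-\theta$ for $x,\theta\in[0,1]$. If $s'\ge u$, then $g_U(n/s')\le s'$, and summing gives $h(s')-h(s)\le s'-s$. By Claim~\ref{cl:ratio}, the sum $\sum_ih_i(u_i)$ lies between $h(\max\{u-3b,0\})$ and $h(u+3b)$, hence within $3b$ of $h(u)$. Also $|\rho_{n+1}(U)-u|\le2b$. Now \eqref{eq:means} gives the second assertion.
\end{proof}

Conditions (i)--(iii) hold for all $t$, and the theorem follows.\qed

\subsection{Proof of Corollary~\ref{cor:heavy}}

For a threshold $b\ge30\log(2n)/n$, let $A=\{i:p_i\le b\}$ and $\delta=n\e^{-nb/2}\le(2n)^{-14}$. At most $n$ symbols lie outside $A$, so $\sum_{i\notin A}\e^{-np_i/2}\le\delta$. Write $q=q_\Psi$ and $q_A=q_{\Psi_A}$. By Section~\ref{sec:main}, $|Q_{M_A}-q_A|\le Cb$. By \eqref{eq:later}, $q_A$ is $\frac12$-Lipschitz. Also $Q_M\ge Q_{M_A}$.

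For $|t|\le n/4$, the minimizers defining $\Psi$ and $\Psi_A$ are both at least $3n/4$. For such $\tau$ the two objectives differ by $\sum_{i\notin A}\log(1+(\e^{tp_i}-1)\e^{-\tau p_i})$, so $|\Psi-\Psi_A|\le2\delta$. A difference quotient with step $\sqrt\delta$, together with \eqref{eq:later}, gives
\begin{equation}\label{eq:close}
|\Psi'(t)-\Psi_A'(t)|\le5\sqrt\delta\qquad(|t|\le n/8).
\end{equation}

\emph{All levels.} Take $b=30(\log(2n)+z^2)/n$. Restricting \eqref{eq:q} to $|t|\le n/8$ changes its value by at most $4z^2/n$, because $F(t)/t$ is nondecreasing. So \eqref{eq:close} gives $|q(z)-q_A(z)|\le Cb$. Moreover,
\[
\Pr[M\ne M_A]\le\delta\le\Phi(z+1/n)-\Phi(z).
\]
Hence $Q_{M_A}(z)\le Q_M(z)\le Q_{M_A}(z+1/n)$, and the first statement follows.

\emph{Levels $z=r_\Psi(t)$ with $|t|\le c_0n$.} Take $b=30\log(2n)/n$ and $c_0\le1/8$. By \eqref{eq:close}, $|r_{\Psi_A}(t)^2-z^2|\le20\sqrt\delta\,|t|\le n^{-2}$. So $|r_{\Psi_A}(t)-z|\le1/n$, and $|q_A(z)-q(z)|\le1/n$. This gives $Q_M(z)\ge q(z)-Cb$.

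For the other direction, put $y=q(z)+C_1b$, with $C_1$ absolute and so large that $Q_{M_A}(z+1/n)\le y$. It suffices to show that
\begin{equation}\label{eq:exc}
\Pr[M_A\le y<M]\le\Phi(z+1/n)-\Phi(z).
\end{equation}
On this event, the set $K$ of unseen symbols outside $A$ is nonempty, and $|M_A-y|\le p(K)$. Let $\tau$ be the minimizer for $\Psi_A(t)$. For each fixed $K\subseteq A^c$,
\[
\E[\e^{tM_A}\I(K\text{ is unseen})]\le\exp\big(\Psi_A(t)-\tau p(K)+Cb|t|\big).
\]
This is trivial if $\kappa=1-p(K)$ vanishes. Otherwise apply the MGF estimate of Section~\ref{sec:main} to the distribution $(p_i/\kappa)_{i\notin K}$ at the point $\kappa t$, and bound the minimum by the value at $\kappa\tau$.

We have $\Psi_A(t)-ty\le-z^2/2+Cb|t|$, $b\le p(K)$ and $\tau\ge n-|t|$. For small $c_0$, Markov's inequality therefore bounds the left side of \eqref{eq:exc} by
\[
\e^{-z^2/2}\sum_{\emptyset\ne K\subseteq A^c}\e^{-(n-C|t|)p(K)}\le\e^{-z^2/2}(\e^\delta-1).
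\]
Since $|z|\le|t|/2\le n$, the right side of \eqref{eq:exc} is at least $\e^{-z^2/2}/(12n)$, which is larger.\qed

\subsection{Proof of Corollaries~\ref{cor:bern} and~\ref{cor:birthday}}

If $|F'''|\le BF''$, then $F''(t)\le F''(0)\e^{B|t|}$. Hence
\[
F(t)-tF'(0)\le\frac{F''(0)\,t^2}{2(1-B|t|/3)}\qquad(|t|<3/B).
\]
Optimizing in \eqref{eq:q} gives
\[
|q_F(z)-F'(0)|\le|z|\sqrt{F''(0)}+Bz^2/6.
\]
With $F=\Lambda$ and $B=b$, Theorem~\ref{thm:ind} yields Corollary~\ref{cor:bern}.

For Corollary~\ref{cor:birthday}, take $F=\Psi$ and $B=C/m$. Claim~\ref{cl:pos} gives $|\Psi'(0)-\E M|\le5/m$. With $\lambda=n/m$, formula \eqref{eq:var} becomes
\[
\Psi''(0)=m^{-1}\e^{-\lambda}\big(1-(1+\lambda)\e^{-\lambda}\big)\le\lambda^2/(2m).
\]
Both assertions now follow from Theorem~\ref{thm:main}(b).\qed

\begin{thebibliography}{99}

\bibitem{BBO} A.~Ben-Hamou, S.~Boucheron and M.~I.~Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. \emph{Bernoulli}, 23(1):249--287, 2017.

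\bibitem{BK} D.~Berend and A.~Kontorovich. On the concentration of the missing mass. \emph{Electronic Communications in Probability}, 18, 2013.

\bibitem{CT} P.~Chandra and A.~Thangaraj. Concentration and tail bounds for missing mass. In \emph{ISIT}, pages 1862--1866, 2019.

\bibitem{Dar} J.~N.~Darroch. On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem{DNW} P.~Dupuis, C.~Nuzman and P.~Whiting. Large deviation asymptotics for occupancy problems. \emph{Annals of Probability}, 32, 2004.

\bibitem{Efr} B.~Efron. Increasing properties of P\'olya frequency functions. \emph{Annals of Mathematical Statistics}, 36, 1965.

\bibitem{FGL} X.~Fan, I.~Grama and Q.~Liu. Sharp large deviation results for sums of independent random variables. \emph{Science China Mathematics}, 58, 2015.

\bibitem{FM} T.~Feder and M.~Mihail. Balanced matroids. In \emph{STOC}, 1992.

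\bibitem{Fel} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.

\bibitem{Hal} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Periodica Mathematica Hungarica}, 8, 1977.

\bibitem{Har} P.~Harremo\"es. Bounds on tail probabilities for negative binomial distributions. \emph{Kybernetika}, 52, 2016.

\bibitem{HJ} H.-K.~Hwang and S.~Janson. Local limit theorems for finite and infinite urn models. \emph{Annals of Probability}, 36, 2008.

\bibitem{MO} D.~McAllester and L.~Ortiz. Concentration inequalities for the missing mass and for histogram rule error. \emph{Journal of Machine Learning Research}, 4:895--911, 2003.

\bibitem{MS} D.~McAllester and R.~Schapire. On the convergence rate of Good--Turing estimators. In \emph{COLT}, pages 1--6, 2000.

\bibitem{Mou} J.~Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. \emph{Mathematical Statistics and Learning}, 9:69--144, 2026.

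\bibitem{Ros} H.~P.~Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel Journal of Mathematics}, 8, 1970.

\bibitem{Sk} M.~Skorski. Revisiting concentration of missing mass. arXiv:2005.10018, 2020.

\bibitem{Sko} I.~M.~Skovgaard. Saddlepoint expansions for conditional distributions. \emph{Journal of Applied Probability}, 24, 1987.

\bibitem{Tal} M.~Talagrand. The missing factor in Hoeffding's inequalities. \emph{Annales de l'IHP Probabilit\'es et Statistiques}, 31, 1995.

\bibitem{Tik} A.~N.~Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications}, 25, 1980.

\bibitem{ZS} A.~M.~Zubkov and A.~A.~Serov. A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory of Probability and Its Applications}, 57, 2013.

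\end{thebibliography}

\end{document}
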